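# A reflection argument for the geometric median on Riemannian manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

The geometric median of data on a Riemannian manifold minimizes the weighted sum of distances to the data. Fletcher, Venkatasubramanian and Joshi gave an existence and uniqueness theorem for data in a convex set $U$, when the sectional curvatures are nonpositive, or are at most $\Delta>0$ with $\operatorname{diam}(U)<\pi/(2\sqrt\Delta)$. Under these hypotheses, for a complete finite-dimensional manifold and data not all on one geodesic, we give a short proof that the sum of distances has exactly one minimizer on the closure of $U$. In normal coordinates at the midpoint of two candidates, a reflection reduces uniqueness to the triangle inequality. We then show that this point is the only minimizer on the whole manifold if the injectivity radius is infinite or exceeds $\frac32\operatorname{diam}(U)$. An example shows that this last conclusion can fail without an added hypothesis.

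## Introduction

Rotations, diffusion tensors and anatomical shapes are naturally represented as points of Riemannian manifolds. A sample of such objects is often summarized by its Fréchet mean, which a few bad measurements can move a long way. Fletcher et al. (2009) proposed the geometric median as a robust alternative. Their Theorem 1, on existence and uniqueness, is the foundation for using it.

Their proof computes the second derivative of the distance along a geodesic and obtains its sign from a Jacobi field estimate of Karcher (1977). Yang (2010) treats measures in a convex ball by the Hessian comparison theorem, with a separate case for geodesics through a data point. Afsari (2011) proves uniqueness over the whole manifold for non-collinear data in a ball of radius less than $\frac12\min\{\operatorname{inj}(M),\pi/(2\sqrt\Delta)\}$, where $\operatorname{inj}(M)$ is the injectivity radius. Another route is to establish triangle comparison first (Bridson and Haefliger, 1999) and then argue metrically. For medians in Hadamard spaces, see Bačák (2014) and Schötz (2023).

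In this paper we derive uniqueness from a single chain of inequalities, Eq. (4) below. It uses no derivative of the distance function and no spherical trigonometry. It treats both curvature cases together, and data points need no special handling. Curvature enters only through Rauch's lower bound on the differential of the exponential map, which we prove in the Appendix from the Jacobi equation.

The printed theorem needs two corrections. First, the data must not all lie on one geodesic. The original proof assumes this, and two equally weighted points show why. Second, the median is defined by minimizing over $M$, while the original proof compares only points of the convex set $U$. For complete finite-dimensional $M$ and non-collinear data, Theorem 1 gives uniqueness on the closure of $U$ under exactly the original curvature and diameter bounds. Uniqueness over $M$ is false under those hypotheses alone (Theorem 3). It holds if, in addition, $\operatorname{inj}(M)$ is infinite or exceeds $\frac32\operatorname{diam}(U)$ (Theorem 2).

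## Background

### Convex sets and normal coordinates

Throughout, $M$ is a complete, connected, finite-dimensional Riemannian manifold with distance $d$. Completeness is implicit in Fletcher et al. (2009), where $\operatorname{Exp}_z$ is defined on all of $T_zM$. By the Hopf–Rinow theorem, closed bounded sets are compact and any two points are joined by a shortest geodesic.

If there is only one shortest geodesic $[0,1]\to M$ from $z$ to $p$, we write $\operatorname{Log}_z(p)$ for its initial velocity. Thus $\|\operatorname{Log}_z(p)\|=d(z,p)$. This vector is defined whenever $d(z,p)<\operatorname{inj}(M)$. A set $U$ is *convex* if any two of its points are joined by only one shortest geodesic of $M$, and that geodesic lies in $U$.

### The model distance

Suppose the sectional curvatures are at most $\Delta\ge0$. After rescaling we may assume $\Delta\in\{0,1\}$. Set

$$
s(r)=r,\quad \ell=\infty\quad\text{if }\Delta=0;\qquad\qquad s(r)=\sin r,\quad \ell=\pi\quad\text{if }\Delta=1.
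$$

Give the ball $B_z=\{u\in T_zM:\|u\|<\ell\}$ the *model metric*, written $dr^2+s(r)^2d\theta^2$ in polar coordinates. This makes $B_z$ a Euclidean space, or a unit sphere with one point removed. Let $\delta$ be the corresponding Euclidean or great-circle distance. We use two elementary properties.

- The reflection $u\mapsto-u$ preserves $\delta$.
- If $\|u\|<\ell/2$, then for every $v\in B_z$,

$$
\delta(u,v)+\delta(v,-u)\ge 2\|u\|,\quad\text{with equality only if } v=tu \text{ for some } t\in[-1,1]. \tag{1}
$$

The second property is the triangle inequality. The path $t\mapsto tu$, $|t|\le1$, has length $2\|u\|$. It is a line segment or a great-circle arc shorter than $\pi$, so it is the only shortest path between its ends.

The following form of the theorem of Rauch (1951) is proved in the Appendix.

**Lemma 1.** Let the sectional curvatures be at most $\Delta\in\{0,1\}$, and let $\gamma$ be a shortest geodesic from $p$ to $q$. If $\operatorname{Log}_z$ is defined and has norm less than $\ell$ at every point of $\gamma$, then

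$$
d(p,q)\ge\delta(\operatorname{Log}_z(p),\operatorname{Log}_z(q)). \tag{2}
$$

Applying Eq. (2) at a midpoint is a known way to prove the semi-parallelogram law in nonpositive curvature (Lang, 1999; Bhatia, 2003). Reflecting a vertex of a triangle through the midpoint of the opposite side goes back to Euclid (*Elements* I.16). Our proof combines these two devices, using the fact that the reflection is equally available on the sphere. The resulting convexity of the distance function is classical; the simplification is in how it and its equality case are reached.

## The Riemannian geometric median

Given points $x_1,\dots,x_n\in M$ and positive weights $w_i$ with sum one, let

$$
f(x)=\sum_{i=1}^n w_i\,d(x,x_i). \tag{3}
$$

A *geometric median* is a minimizer of $f$ on $M$.

**Theorem 1.** Let the $x_i$ lie in a convex subset $U$ of the complete manifold $M$, and not all on one geodesic. Suppose that

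(a) the sectional curvatures of $M$ are nonpositive, or

(b) they are at most $\Delta>0$, and $\operatorname{diam}(U)<\pi/(2\sqrt\Delta)$.

Then a geometric median exists, and the restriction of $f$ to the closure $\overline U$ has exactly one minimizer.

**Proof.** The function $f$ is continuous and $f(x)\ge w_1d(x,x_1)$, so its sublevel sets are compact. It therefore attains a minimum on $M$ and on $\overline U$.

Normalize to $\Delta=0$ in case (a) and $\Delta=1$ in case (b). All distances in $\overline U$ are then less than $\ell/2$. Given distinct $p,q\in\overline U$, we find $z\in\overline U$ with $2f(z)<f(p)+f(q)$. This shows that $p$ and $q$ cannot both be minimizers.

First let $p,q\in U$, and let $z$ be their midpoint. Put $u_i=\operatorname{Log}_z(x_i)$ and $v=\operatorname{Log}_z(p)\neq0$, so that $\operatorname{Log}_z(q)=-v$. The shortest geodesics from $x_i$ to $p$ and $q$ lie in $U$, so Lemma 1 applies to them. The lemma, the reflection and Eq. (1) give, in that order,

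$$
\begin{aligned}
d(x_i,p)+d(x_i,q)&\ge\delta(u_i,v)+\delta(u_i,-v)\\
&=\delta(u_i,v)+\delta(v,-u_i)\\
&\ge2\|u_i\|=2\,d(x_i,z).
\end{aligned}\tag{4}
$$

If the last inequality is an equality, then $v=tu_i$ with $t\ne0$, and so $x_i=\operatorname{Exp}_z(u_i)$ lies on the geodesic $\tau\mapsto\operatorname{Exp}_z(\tau v)$. By hypothesis this fails for some $i$. Summing with the weights $w_i$ gives $f(p)+f(q)>2f(z)$.

For $p,q\in\overline U$, approximate them by points of $U$ and pass to a subsequence along which $z$, $v$ and the $u_i$ converge. The limits satisfy $z\in\overline U$, $\|v\|=d(p,q)/2>0$, $\operatorname{Exp}_z(u_i)=x_i$ and, by continuity, Eq. (4). The preceding paragraph then applies to these limits. ∎

The proof also explains the constant in (b): the segment from $0$ to $u_i$ must remain the unique shortest path after it is doubled.

### Uniqueness on the whole manifold

To exclude minimizers outside $\overline U$, we move them to a nearest point of $\overline U$. This device is standard in Hadamard spaces (see, e.g., Bërdëllima, 2021), and Yang (2010) uses a nearest point inside a convex ball. Comparisons like Eq. (2) are used to locate medians by Afsari (2011) and Yang (2011).

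**Theorem 2.** In addition to the hypotheses of Theorem 1, suppose that $\operatorname{inj}(M)=\infty$ or $\operatorname{inj}(M)>\frac32\operatorname{diam}(U)$. Then the geometric median is unique and lies in $\overline U$.

**Proof.** Normalize as before. Let $y\notin\overline U$, and let $z$ be a point of $\overline U$ nearest to $y$. We show that $d(z,x)<d(y,x)$ for every $x\in U$. Then $f(z)<f(y)$, and Theorem 1 finishes the proof.

Suppose instead that $d(y,x)\le r$, where $r=d(z,x)$. Then $0<d(y,z)\le d(y,x)\le r$. Every point $p$ on a shortest geodesic from $x$ to $y$ satisfies

$$
2\,d(z,p)\le d(z,x)+d(x,y)+d(y,z)\le3r .
$$

Since $3r/2<\min\{\operatorname{inj}(M),\ell\}$, Lemma 1 gives $\delta(u,v)\le d(x,y)\le r$, where $u=\operatorname{Log}_z(x)$ and $v=\operatorname{Log}_z(y)$.

The shortest geodesic from $z$ to $x$ is unique. It is therefore a limit of shortest geodesics from points of $U$ to $x$, and lies in $\overline U$. Moving along it cannot bring us closer to $y$, so the first variation formula gives $\langle u,v\rangle\le0$. By the law of cosines in the model,

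$$
\delta(u,v)^2\ge r^2+\|v\|^2>r^2\qquad(\Delta=0),
$$

$$
\cos\delta(u,v)\le\cos r\,\cos\|v\|<\cos r\qquad(\Delta=1),
$$

where the second line uses $0<\|v\|\le r<\pi/2$. In both cases $\delta(u,v)>r$, a contradiction. ∎

The added hypothesis is automatic in case (a) if $M$ is simply connected, since then $\operatorname{inj}(M)=\infty$ by the Cartan–Hadamard theorem. It is automatic in case (b) if $\operatorname{inj}(M)\ge3\pi/(4\sqrt\Delta)$.

### An example with several medians

The following example plays no part in the proofs above. It shows that the added hypothesis cannot simply be dropped.

**Theorem 3.** There are a complete four-dimensional manifold, a convex subset $U$, and three equally weighted points of $U$ not on one geodesic, such that both (a) and (b) hold and there are at least three geometric medians.

**Proof.** Let $H=\{(a,b):b>0\}$ be the hyperbolic plane, with metric $(da^2+db^2)/b^2$. Let $R$ be the rotation of $\mathbb R^2$ by $120^\circ$, and let $T=e^9$. The isometry

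$$
g(a,b,c)=(a+T,\,b,\,Rc)
$$

generates a free, properly discontinuous action on $H\times\mathbb R^2$. The quotient $M$ is complete and nonpositively curved. Write its points as $[a,b,c]$.

Fix $c_0\in\mathbb R^2$ with $\|c_0\|=10$, and take $x_j=[0,1,R^jc_0]$ for $j=-1,0,1$. Let $U$ consist of the points $[0,1,c]$ with $c$ in the solid triangle with vertices $R^jc_0$. This triangle has diameter $10\sqrt3<18$. For integers $k\ne0$, on the other hand,

$$
d_H\big((0,1),(kT,1)\big)=2\operatorname{arsinh}(|k|T/2)>2\log T=18.
$$

Hence straight segments in the triangle give the only shortest geodesics between points of $U$. So $U$ is convex, and (b) holds for small $\Delta>0$.

A geodesic through all three $x_j$ would lift to one that meets $\{b=1,\ \|c\|=10\}$ at three different times. A nonconstant geodesic of $H$ meets $b=1$ at most twice, and a line meets a circle at most twice. Both components of the lift would thus be constant, which is impossible.

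Now $x_j=[-jT,1,c_0]$. From $[0,T,c_0]$ we reach $x_j$ by a horizontal path of length $|j|$ followed by a vertical path of length $9$. Therefore $\min f\le29/3<10$.

The isometry $\phi[a,b,c]=[a,b,Rc]$ has order three and permutes the data, so it permutes the medians. Its fixed points have $c=0$. At these points $f\ge10$, because $\|c\|$ is a 1-Lipschitz function on $M$. No median is fixed by $\phi$, and so there are at least three. ∎

## Applications

We check the hypotheses for the finite-dimensional examples of Fletcher et al. (2009). In each case the data are assumed not to lie on one geodesic.

### Rotations

The unit quaternions form the unit 3-sphere, with $\Delta=1$ and injectivity radius $\pi$. Data in a convex set of diameter less than $\pi/2$ have a unique median on the whole sphere. If $q$ and $-q$ are identified, the injectivity radius becomes $\pi/2$, and Theorem 2 requires diameter less than $\pi/3$.

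### Tensors

The positive-definite matrices with the affine-invariant metric form a complete, simply connected manifold of nonpositive curvature. We may take $U=M$, so Theorem 1 alone gives a unique median, however widely the data are spread.

### Planar shapes

Kendall's space of $k\ge3$ planar landmarks is $\mathbb{CP}^{k-2}$, with $\Delta=4$ and injectivity radius $\pi/2$. Data in a convex set of diameter less than $\pi/4$ have a unique median on the whole shape space.

## Conclusion and discussion

For non-collinear data in a convex set satisfying (a) or (b), uniqueness of the minimizer on the closure of the set follows from Rauch's bound, a reflection and the triangle inequality. The Sturm comparison in the Appendix also underlies the Hessian proofs. What we avoid is the work that follows it there: the formula for the second derivative of the distance, and the treatment of points where that derivative does not exist.

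Theorem 2 and the theorem of Afsari (2011) cover different configurations. An equilateral triangle on the unit sphere with side just below $\pi/2$ satisfies our hypotheses but lies in no ball of radius $\pi/4$. For data in a ball, Afsari's theorem asks less of the injectivity radius. We do not claim that the factor $3/2$ is optimal. Our arguments use local compactness and do not cover the infinite-dimensional space of deformable images.

## Appendix

We prove Lemma 1 by the classical Sturm comparison argument (compare Karcher, 1977).

**Proof of Lemma 1.** Let $e,\xi\in T_zM$ be orthonormal, and let $J(t)=d(\operatorname{Exp}_z)_{te}(t\xi)$. This is the normal Jacobi field along $t\mapsto\operatorname{Exp}_z(te)$ with $J(0)=0$ and $J'(0)=\xi$. Put $h=\|J\|$, so that $h(t)/t\to1$ as $t\downarrow0$. Wherever $h>0$ we have $|h'|\le\|J'\|$, and the Jacobi equation gives

$$
hh''=\|J'\|^2-(h')^2-Kh^2\ge-\Delta h^2,
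$$

where $K$ is the curvature of the plane spanned by $J$ and the tangent to the geodesic.

Since $s''=-\Delta s$, it follows that $(h's-hs')'\ge0$ on any interval $(0,t_0)\subset(0,\ell)$ on which $h>0$. Also $h's-hs'\to0$ as $t\downarrow0$. Hence $h/s$ is nondecreasing on this interval, and $h\ge s$ there. In particular $h$ has no first zero in $(0,\ell)$, so $h\ge s$ on all of $(0,\ell)$.

The model length of the vector $t\xi$ at the point $te$ is $s(t)$. Thus $d\operatorname{Exp}_z$ does not shorten vectors orthogonal to the radius. By the Gauss lemma, it preserves the length of radial vectors and their orthogonality to these vectors. So $\operatorname{Exp}_z:B_z\to M$ shortens no tangent vector of the model metric, and in particular is a local diffeomorphism.

Now let $\sigma(t)=\operatorname{Log}_z(\gamma(t))$, a bounded curve in $B_z$. If $t_k\to t$, any limit point of $\sigma(t_k)$ is the initial velocity of a shortest geodesic from $z$ to $\gamma(t)$, and so equals $\sigma(t)$. Thus $\sigma$ is a continuous lift of $\gamma$ through a local diffeomorphism, and is smooth. Therefore

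$$
d(p,q)=\operatorname{length}(\gamma)\ge\operatorname{length}_{\text{model}}(\sigma)\ge\delta(\operatorname{Log}_z(p),\operatorname{Log}_z(q)).\qquad∎
$$
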